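# On the smallest attainable residual in estimating an evolutionary power spectral density with bounded derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**: The evolutionary power spectral density (EPSD) function is usually estimated from the mean power of a short-time Fourier, S- or wavelet transform, and Hong (2022) proposed measuring its slow variation by its derivatives. We determine how small the residual (bias) can be made under such a measure. The modulation function is the non-negative square root of an EPSD function $S$ that vanishes for $|f|\ge B$ and satisfies $|\partial_tS|\le L$ and $|\partial_f^2S|\le M$. Residuals are worst-case over this class, at a frequency $f_0$ with $f_0/B\in(0,1)$ fixed, in the limit $L/(MB^3)\to0$.

The smallest residual is of order $M^{1/3}[L\ln(MB^3/L)]^{2/3}$, and we obtain the sharp constants. In an explicit unit of this order, the best Gaussian window gives 0.813. Among linear transforms of bounded gain and vanishing response at negative frequencies, the minimum is $2^{-1/3}\approx0.794$, and the Hann window attains it. Among all estimators, even with the covariance known exactly, the minimum is the value of a one-dimensional variational problem and lies between 0.4124 and 0.4128. The last lower bound comes from two different EPSD functions with exactly the same covariance.

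## 1.0 Introduction

Synthetic ground motions and thunderstorm winds are commonly generated from the evolutionary process of Priestley (1965). One estimates an EPSD function from records and uses its square root as the modulation function. The estimate is obtained from the short-time Fourier transform (STFT), the S-transform (ST) (Stockwell et al. 1996) or the continuous wavelet transform (Spanos and Failla 2004). Averaging over many records removes the sampling fluctuation, but a residual remains.

Hong (2022) proposed quantifying slow variation through the derivatives of the EPSD function, and expressed the residual of each transform by a Taylor expansion of the modulation function. The residual was found to depend on the transform. This leaves open how much could be gained by a better transform, or by an estimator of another kind.

The closest earlier error analyses assume that the modulation function itself is smooth in time. Priestley (1965, 1966) bounded the bias using a characteristic width, Xiang et al. (2019) extended this to multitaper estimates, and Johnson et al. (2026) applied it to a Wilson basis. Riedel (1993) derived the leading bias of a tapered transform and balanced its terms to select the window length. Matz et al. (1997) bounded the differences between several spectra of underspread processes. It is also known that a process can have several EPSD functions. Dahlhaus (1996) restored uniqueness asymptotically, and Benowitz et al. (2015) examined the inversion of the covariance numerically. To our knowledge, under bounds on the derivatives of the EPSD function, neither a sharp residual nor a lower bound valid for all estimators is available.

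In the present study, we obtain both for band-limited EPSD functions with a bounded first derivative in time and a bounded second derivative in frequency, in the limit of slow variation. Where the EPSD function is small, its square root can oscillate quickly and send power to other frequencies. Each octave of distance from the frequency of interest can contribute the same amount. This produces a logarithmic factor that no expansion at the point of interest can detect. We compute the largest amount of leaked power and show that it can be placed at will, without leaving any other trace in the covariance.

Several ideas are borrowed. Frequency transfer by an oscillating symbol underlies classical counterexamples for pseudodifferential operators (Ching 1972; Coifman and Meyer 1978). The limiting problem resembles density estimation under the contamination model of Huber (1964), whose rates were studied by Liu and Gao (2019). The reduction to indistinguishable pairs is standard in optimal recovery (Donoho 1994). The best window follows from an inequality of Sz.-Nagy (1941).

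In the following, we first give the background. We then derive the smallest residual for a single transform and for an arbitrary estimator, and compare the resulting constants.

## 2.0 Background on the residual of the estimated EPSD function

Let $S(f,t)\ge0$ be even in $f$, and let $A=\sqrt S$. The real evolutionary process with EPSD function $S$ is

$$x(t)=\int A(f,t)e^{i2\pi ft}\,dZ(f),\tag{1}$$

where $dZ$ has zero-mean orthogonal increments, $dZ(-f)=dZ^*(f)$ and $E|dZ(f)|^2=df$. Its covariance is

$$K_S(t,s)=\int A(f,t)A(f,s)e^{i2\pi f(t-s)}\,df.\tag{2}$$

Fix a frequency $f_0$. The STFT, ST and wavelet coefficients at $f_0$ all have, up to a phase, the form $\int x(t)v(\tau-t)e^{-i2\pi f_0t}dt$ for a possibly complex window $v$. Their mean power is

$$P_v(\tau;S)=\int\left|\int A(f_0+\nu,t)\,v(\tau-t)\,e^{i2\pi\nu t}\,dt\right|^2d\nu .\tag{3}$$

Both $K_S$ and $P_v$ are additive over EPSD functions with disjoint frequency supports. We write $\hat v(\nu)=\int v(t)e^{-i2\pi\nu t}dt$.

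The simple estimates in Hong (2022) are $P_v$ with $\|v\|_2=1$. For a real even window, the second-order residual in Eq. (26) of that study can be rewritten, by Parseval's identity, as

$$\tfrac12\,\partial_f^2S\int\nu^2|\hat v|^2d\nu+\tfrac12\,\partial_t^2S\int t^2v^2dt.\tag{4}$$

We will use the sharp one-dimensional Nash inequality (Sz.-Nagy 1941; Carlen and Loss 1993), $\|u\|_2^6\le\frac{27}{16\pi^2}\|u\|_1^4\|u'\|_2^2$ for $u\in L^1\cap H^1$. Equivalently,

$$\|u\|_1^4\int\nu^2|\hat u|^2d\nu\ \ge\ \tfrac4{27}\|u\|_2^6 .\tag{5}$$

## 3.0 Smallest residual for given bounds on the derivatives

### 3.1 Considered EPSD functions and main results

Let $\mathcal S$ be the class of functions $S\ge0$ on $\mathbb R^2$ that are even in $f$, vanish for $|f|\ge B$, and satisfy

$$|\partial_tS|\le L,\qquad|\partial_f^2S|\le M.\tag{6}$$

These bounds mean that $S$ is $L$-Lipschitz in $t$, and that $\partial_fS$ exists and is $M$-Lipschitz in $f$. Other bounds on derivatives are read in the same way.

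The class is invariant under time shifts, so we estimate $S(f_0,0)$. Define

$$\mathcal R(v)=\sup_{S\in\mathcal S}|P_v(0;S)-S(f_0,0)|,\qquad \mathcal R_*=\inf_F\sup_{S\in\mathcal S}|F(K_S)-S(f_0,0)|,\tag{7}$$

where $F$ ranges over all real functions of the covariance. If $v\in L^2$ is not integrable, as for the harmonic wavelet, the first supremum is restricted to $S$ of finite duration. The mean of any estimator based on any number of independent Gaussian records is a function of $K_S$. Hence $\mathcal R_*$ bounds its worst-case residual from below.

The results involve the constant

$$\gamma=\frac1{2\pi}\max_{0\le a\le1}\int_0^{\sqrt{1+a}}\cos\left(\frac\pi2(z^2-a)\right)dz\approx0.151\tag{8}$$

and the quantities

$$\ell=\ln\frac{MB^3}{L},\qquad\Lambda=\tfrac23\gamma^2L\ell,\qquad b=(\Lambda/M)^{1/3}.\tag{9}$$

It will be seen that $\Lambda$ is the largest leaked power and $b$ is the scale of the best bandwidth. Residuals are measured in the unit $Mb^2=(M\Lambda^2)^{1/3}$. All limits are taken as $L/(MB^3)\to0$ with $f_0/B\in(0,1)$ fixed.

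A window shape $g$ is called *regular* if $g\in C^1$ and $|g(t)|+|g'(t)|\le C(1+|t|)^{-4}$.

**Theorem 1.** (a) If $g$ is real and regular, $\|g\|_2=1$, and $v(t)=\sqrt b\,g(bt)$, then

$$\frac{\mathcal R(v)}{Mb^2}\ \to\ \|g\|_1^2+\frac12\int\xi^2|\hat g(\xi)|^2d\xi.\tag{10}$$

(b) Let the complex window $v\in L^2$ depend on $L,M,B$ in any way such that $\|v\|_2$ stays bounded and $\int_{-\infty}^{-f_0}|\hat v|^2d\nu\to0$. Then

$$\liminf\frac{\mathcal R(v)}{Mb^2}\ge2^{-1/3}.$$

Equality holds for the Hann shape $g(t)=(1+\cos(\pi t/h))/\sqrt{3h}$, $|t|\le h$, with $h=16^{-1/3}$.

The last condition on $v$ in (b) says that the response to negative frequencies vanishes. It holds for every analytic wavelet. It also holds for the STFT and ST with a fixed window shape when the number of cycles under the window grows.

For the second result, write $D_\pm=\max(\pm D,0)$ for a real function $D$ on $\mathbb R$, and define

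$$\omega=\tfrac12\sup\left\{D(0):\ |D''|\le2,\ \int D_+\le1,\ \int D_-\le1\right\}.\tag{11}$$

**Theorem 2.** $\mathcal R_*/(Mb^2)\to\omega$, and $0.4124<\omega\le(9/128)^{1/3}<0.4128$. The constant $(9/128)^{1/3}$ is approached arbitrarily closely by a time-smoothed STFT power minus a constant, both chosen using $L$, $M$ and $B$.

Writing $S(f,t)=MB^2\tilde S(f/B,Bt)$ reduces both theorems to the case $M=B=1$, which we assume in the rest of Section 3.0. Then

$$L\to0,\qquad \ell=\ln(1/L),\qquad b^3=\Lambda,\qquad L/b=o(b^2).$$

Constants $C$ do not depend on $L$ or $S$.

### 3.2 Power leaked from other frequencies

We first find how strongly the square root of a Lipschitz function can oscillate.

**Lemma 1.** (a) Let $s\ge0$ be $L$-Lipschitz, let $\nu\ne0$, and let $I$ be an interval of length $n/|\nu|$, where $n$ is a positive integer. Then

$$\left|\frac1{|I|}\int_I\sqrt{s(t)}\,e^{i2\pi\nu t}dt\right|\le(\gamma+n^{-1/2})\sqrt{L/|\nu|}.\tag{12}$$

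(b) For each $\varepsilon\in(0,1)$ there is a positive trigonometric polynomial $p(t)=\sum_{|k|\le k_0}c_ke^{i2\pi kt}$ with $\max|(p^2)'|<1$ and $|c_1|^2>(1-\varepsilon)\gamma^2$.

*Proof.* For $r\ge0$ let

$$J(r)=\int_{-1/4}^{1/4}\sqrt{(r+t)_+}\,\sin(2\pi t)\,dt=\frac1{4\pi}\int_{\max(-r,-1/4)}^{1/4}\frac{\cos(2\pi t)}{\sqrt{r+t}}\,dt.$$

This decreases for $r\ge1/4$. For $r=a/4\le1/4$, the substitution $z=2\sqrt{r+t}$ gives $1/(4\pi)$ times the integral in Eq. (8). Hence $\max J=\gamma/2$.

(a) By scaling and reflection, take $L=\nu=1$. After a time shift, the modulus of the integral equals $\int_I\sqrt s\,\sin(2\pi t)dt$. Move $I$ by at most $1/4$ so that its endpoints are extrema of the sine. Since $|\sqrt{s(t+n)}-\sqrt{s(t)}|\le\sqrt n$, this changes the integral by at most $\sqrt n/4$.

The moved interval consists of $2n$ half-periods, each equivalent to $[-1/4,1/4]$ by translation or reflection. With $r=s(0)$, we have $s(t)\le r+t$ for $t\ge0$ and $s(t)\ge(r+t)_+$ for $t\le0$. Each half-period therefore contributes at most $\gamma/2$, which gives Eq. (12).

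(b) Take $s(t)=(r+t)_+$ on $[-1/4,1/4]$ with the maximizing $r$. Reflect it about $1/4$ and extend it with period one. Then $\int_0^1\sqrt s\,\sin(2\pi t)dt=\gamma$. Mollify $s$, add a small positive constant, and multiply by a factor slightly below one. The square root of the result is smooth and positive, and its Fejér means converge to it in $C^1$. A Fejér mean of high order serves as $p$. ∎

Next, let $g$ be regular, not necessarily real or normalized, and let $v(t)=\sqrt b\,g(bt)$. For fixed $U\ge0$, let $\bar P(S)$ be the average of $P_v(\tau;S)$ over $|\tau|\le U/b$. Let $G_U$ be the supremum, over functions $|z|\le1$, of the average of $|g*z|^2$ over $[-U,U]$. For $U=0$ the averages are the values at zero, so $G_0=\|g\|_1^2$.

Split $z$ at $|t|=U+\sqrt U$ and apply Plancherel's identity to the inner part. This gives

$$\sqrt{G_U}\le\|\hat g\|_\infty(1+U^{-1/2})^{1/2}+\int_{|t|>\sqrt U}|g|,\qquad\text{so}\qquad\limsup_{U\to\infty}G_U\le\|\hat g\|_\infty^2.\tag{13}$$

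**Lemma 2.** Uniformly over $S\in\mathcal S$,

$$-o(b^2)\ \le\ \bar P(S)-\int S(f_0+b\xi,0)\,|\hat g(\xi)|^2d\xi\ \le\ G_Ub^2+o(b^2).\tag{14}$$

*Proof.* Put $A_0=A(f_0+\nu,0)$, $\Delta(t)=A(f_0+\nu,t)-A_0$ and $q(t)=\Delta(t)e^{i2\pi\nu t}$. Eq. (6) gives $|\Delta|\le\sqrt{L|t|}$ and $A_0|\Delta|\le L|t|$. The inner integral in Eq. (3) equals

$$A_0\hat v(\nu)e^{i2\pi\nu\tau}+Q,\qquad Q=(v*q)(\tau).\tag{15}$$

The squared modulus of the first term gives the integral in Eq. (14). For $|\tau|\le U/b$ we have $A_0|Q|\le CLb^{-3/2}$, and $\|\hat v\|_1\le Cb^{1/2}$ because $g\in H^1$. The cross term is therefore $O(L/b)=o(b^2)$. This proves the lower bound.

It remains to bound the average of $\int|Q|^2d\nu$. Since $|Q|\le C\sqrt L/b$, the range $|\nu|\le b$ contributes $O(L/b)$. Also, $Q=0$ for $|\nu|\ge2$.

For $b<|\nu|<2$, fix $n$, let $m$ be the uniform probability density on $[0,n/|\nu|]$, and put $z=m*q$. The constant $A_0$ averages out over whole periods, so Eq. (12) bounds $|z|$. Moreover, $|v-m*v|(t)\le C_nb^{3/2}|\nu|^{-1}(1+b|t|)^{-4}$. Hence

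$$|Q-(v*z)(\tau)|\le C_n\sqrt L/|\nu|,$$

and the square of this error integrates to $O(L/b)$. The average of $\int|v*z|^2d\nu$ over this range is at most

$$\frac{G_U}{b}\,(\gamma+n^{-1/2})^2\,2L\ln\frac2b .$$

Since $2\gamma^2L\ln(2/b)\sim b^3$, the upper bound follows from the triangle inequality in $L^2$ on letting $L\to0$ and then $n\to\infty$. ∎

### 3.3 Components used for the lower bounds

Let $T=L^{-1/3}\ell^8$ and $\phi(t)=\phi_0(t/T)$, where $\phi_0\in C_c^\infty(-1,1)$ is even, $0\le\phi_0\le1$, and $\phi_0=1$ near zero. We specify EPSD functions for $f>0$ in terms of $\nu=f-f_0$, and extend them evenly.

A *near component* is $\phi(t)^2N(\nu)$, where $N\ge0$, $|N''|\le1$, and $N$ is supported in $|\nu|\le4b\ell^3$. Its time derivative is $O(b^2\ell^6/T)=o(L)$, so it belongs to $\mathcal S$ for small $L$.

The *far components* use the following data. Given $\varepsilon$, take $p$ from Lemma 1(b) and put $\mu=3|c_1|^2/\gamma^2$. Choose $0<y_0<y_1<1/3$ with $\mu(y_1-y_0)\ge1-\varepsilon$. Choose $\delta>0$ and $\chi\in C_c^\infty(3\delta,\frac13-3\delta)$ with $0\le\chi\le1$ and $\chi=1$ on $[y_0,y_1]$. Set

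$$y(\nu)=\frac{\ln(1/|\nu|)}{\ell},\qquad W(\nu)=\frac{L}{|\nu|}\chi(y(\nu))^2,\qquad\Omega=\{L^{1/3-\delta}\le|\nu|\le L^\delta\}.$$

Counting both signs of $\nu$, we find that

$$\text{the image of }\ |c_1|^2W(\nu)\,d\nu\ \text{ under }y\text{ is }\ b^3\mu\,\chi(y)^2dy.\tag{16}$$

Uniformly on $\Omega$,

$$\frac{b\ell^3}{|\nu|}\to0,\qquad\frac1{T|\nu|}\le L^\delta,\qquad\frac{LT^2}{|\nu|}\to0.\tag{17}$$

Far components will be supported in $\Omega$. For small $L$, near and far components have disjoint frequency supports inside $0<|f|<1$.

### 3.4 Estimation based on a single transform

We prove Theorem 1. The upper bound in Eq. (10) follows from Lemma 2 with $U=0$ and Taylor's formula, because $|\hat g|^2$ is an even probability density.

For the lower bounds, consider any windows $v$ with bounded $L^2$ norm. Put

$$w=\phi v,\qquad u=\rho*w,\qquad\rho(t)=b\ell\,\rho_0(b\ell t),$$

where $\rho_0$ is a fixed even probability density in $C_c^\infty$.

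*Step 1: curvature in frequency.* Take a near component with $N(\nu)=\nu^2/2$ for $|\nu|\le b\ell^3$. It can be continued to zero by setting $N''=-1$ for $1<|\nu|/(b\ell^3)<3$ and $N''=1$ for $3<|\nu|/(b\ell^3)<4$. Since $|\hat\rho(\nu)|\le\min(1,C(b\ell/\nu)^2)$, its mean power is at least

$$\frac12\int_{|\nu|\le b\ell^3}\nu^2|\hat w|^2d\nu\ \ge\ \frac12\int\nu^2|\hat u|^2d\nu-O(b^2/\ell^2).$$

*Step 2: leakage.* Let $\sigma=u^*/|u|$, with $\sigma=0$ where $u=0$, and put $z(t)=\phi(t)(\rho*\sigma)(-t)$. Then

$$|z|\le1,\qquad|z'|\le Cb\ell,\qquad\int z(t)v(-t)dt=\|u\|_1.$$

For $\theta\in[0,1]$, define a far component by

$$A(f_0+\nu,t)=\sqrt{W(\nu)}\;|z(t)|\;p\!\left(\nu t+\theta-\frac{\arg z(t)}{2\pi}\right).\tag{18}$$

Using $|z|\,|(\arg z)'|\le|z'|$ and $|t|\le T$, its square satisfies

$$|\partial_tS|\le L\left(\max|(p^2)'|+Cb\ell/|\nu|\right),\qquad|\partial_\nu^2S|\le CLT^2/|\nu|.$$

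By Eq. (17), it belongs to $\mathcal S$ for small $L$.

The inner integral in Eq. (3) is a trigonometric polynomial in $\theta$. Its coefficient of $e^{-i2\pi\theta}$ is $c_{-1}\sqrt{W(\nu)}\,\|u\|_1$. Averaging over $\theta$ and using Parseval's identity and Eq. (16), we find a value of $\theta$ for which the mean power is at least $(1-\varepsilon)b^3\|u\|_1^2$.

The sum of the two components belongs to $\mathcal S$ and vanishes at $(f_0,0)$. Therefore

$$\mathcal R(v)\ \ge\ (1-\varepsilon)b^3\|u\|_1^2+\frac12\int\nu^2|\hat u|^2d\nu-o(b^2).\tag{19}$$

In case (a), $b^{-1/2}u(\cdot/b)\to g$ in $L^2$. Fatou's lemma and $\varepsilon\to0$ complete the proof of Eq. (10).

*Step 3: the norm of $u$ in case (b).* We may assume $\mathcal R(v)\le b^2$, since $2^{-1/3}<1$. Take the near component with $N(\nu)=b^2\ell\,N_0(\nu/(b\sqrt\ell))$. Here $N_0\ge0$ is a fixed function supported in $[-1,1]$, with $|N_0''|\le1$ and a positive maximum at zero.

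The mean power of this component is at least $N(0)-b^2$. Hence $|\hat w|^2$ has mass at least $1-O(1/\ell)$ on the union of the bands $|\nu|\le b\sqrt\ell$ and $|\nu+2f_0|\le b\sqrt\ell$.

The second band carries mass $o(1)$. To see this, split $\hat v$ at $-f_0$ in $\hat w=\hat\phi*\hat v$. The lower part has norm $o(1)$ by assumption, and $\|\hat\phi\|_1$ is constant. The upper part contributes at most $\|v\|_2\int_{|\nu|>f_0/2}|\hat\phi|=o(1)$ to the norm on that band.

Since $\hat\rho\to1$ uniformly on the first band, $\|u\|_2\ge1-o(1)$.

*Step 4.* The inequality $X+Y\ge3(X^2Y/4)^{1/3}$ and Eq. (5) give

$$b^3\|u\|_1^2+\frac12\int\nu^2|\hat u|^2d\nu\ \ge\ \frac32\left(\frac4{27}\right)^{1/3}b^2\|u\|_2^2=2^{-1/3}b^2\|u\|_2^2 .$$

With Eq. (19) and $\varepsilon\to0$, this proves the lower bound in (b). For the Hann shape, the limit in Eq. (10) is $4h/3+1/(24h^2)$, which equals $2^{-1/3}$ at $h=16^{-1/3}$. ∎

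### 3.5 Two EPSD functions with the same covariance

An arbitrary estimator could try to detect the leakage and subtract it. To rule this out, we need exact equality of covariances. The next lemma removes a small smooth mismatch by using frequencies near zero.

**Lemma 3.** Let $T\ge1$, and let $E(t,s)$ be real, symmetric, smooth and supported in $[-T,T]^2$. There are functions $S_1',S_2'\ge0$, even in $f$ and supported in $|f|\le1/T$, $|t|\le2T$, such that $K_{S_2'}-K_{S_1'}=E$ and

$$|\partial_tS_j'|+|\partial_f^2S_j'|\le CT^3\|E(T\cdot,T\cdot)\|_{C^{15}},\qquad j=1,2,$$

where $C$ is an absolute constant.

*Proof.* The scaling $S(f,t)=T\tilde S(Tf,t/T)$ reduces the claim to $T=1$. Let $\mathcal A$ be the Banach algebra of real symmetric functions $F(t,s)$, $2\pi$-periodic in each variable, with norm $\sum(1+|m|+|n|)^{12}|\hat F_{mn}|$. The periodic extension of $E$ has norm at most $C\|E\|_{C^{15}}$.

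For each pair $\alpha\in\{\cos mt,\sin mt\}$, $\beta\in\{\cos nt,\sin nt\}$ with $m,n\ge0$, list the four non-negative functions $2+\alpha+\beta$, $2+\alpha$, $2+\beta$ and $2$. Give each the weight $1+m+n$. Enumerate the whole list as $e_1,e_2,\dots$ with non-decreasing weights $d_k$, so that $k\le Cd_k^2$. Writing $e^{\otimes2}=e(t)e(s)$, we have

$$(2+\alpha+\beta)^{\otimes2}-(2+\alpha)^{\otimes2}-(2+\beta)^{\otimes2}+2^{\otimes2}=\alpha(t)\beta(s)+\beta(t)\alpha(s).$$

Thus $\Gamma_0\lambda=\sum\lambda_ke_k^{\otimes2}$ is a bounded map from the real sequences with norm $\sum|\lambda_k|d_k^{12}$ onto $\mathcal A$.

For small $r>0$, let $h_k$ be an even smooth probability density supported in $r/(k+1)<|f|<r/k$, with $\|h_k\|_{C^2}\le C_rk^6$. On $[-\pi,\pi]$, the function $\hat h_k-1$ and each of its derivatives are $O(r)$, uniformly in $k$. Multiplying it by a fixed even cutoff and adding one gives an even $2\pi$-periodic function $\kappa_k$ such that

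$$\kappa_k=\hat h_k\ \text{ on }[-3,3],\qquad\|\kappa_k(t-s)-1\|_{\mathcal A}\le Cr.$$

The map $\Gamma\lambda=\sum\lambda_ke_k(t)e_k(s)\kappa_k(t-s)$ then satisfies $\|\Gamma-\Gamma_0\|\le Cr$. Surjective operators between Banach spaces form an open set. For a fixed small $r$, the periodic extension of $E$ therefore equals $\Gamma\lambda$ with $\sum|\lambda_k|d_k^{12}\le C\|E\|_{C^{15}}$.

Let $\psi\ge0$ be smooth, equal to one on $[-1,1]$, and supported in $[-3/2,3/2]$. Set

$$S_2'=\psi(t)^2\sum_{\lambda_k>0}\lambda_kh_k(f)e_k(t)^2,\qquad S_1'=\psi(t)^2\sum_{\lambda_k<0}|\lambda_k|h_k(f)e_k(t)^2.$$

The $h_k$ have disjoint supports and $e_k\ge0$. Eq. (2) thus gives $K_{S_2'}-K_{S_1'}=\psi(t)\psi(s)\,\Gamma\lambda=E$. The derivative bounds follow term by term from $k^6\le Cd_k^{12}$, $\|h_k\|_\infty\le Ck^2$ and $|e_k'|\le d_k$. ∎

**Proposition 1.** Let $D\in C_c^\infty$ satisfy $|D''|\le2$ and $\int D_+=\int D_-<1$. For all small $L$ there are $S_1,S_2\in\mathcal S$, of finite duration, with

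$$K_{S_1}=K_{S_2},\qquad S_1(f_0,0)-S_2(f_0,0)=b^2D(0).$$

*Proof.* The near components will differ by $b^2D(\nu/b)$, and the leaked powers will differ by the opposite amount. Throughout, $j\in\{1,2\}$.

*Step 1: near components.* Let $\Pi\ge0$ be compactly supported, with $|\Pi''|\le1$ and $\Pi=\max|D|$ on a neighbourhood of the support of $D$. Take

$$N_1(\nu)=b^2(\Pi+D/2)(\nu/b),\qquad N_2(\nu)=b^2(\Pi-D/2)(\nu/b).$$

*Step 2: destination of the leaked power.* Let $[-r,r]$ contain the support of $D$. Choose a smooth $n_1>D_-$, bounded away from zero, with $\int_{-r}^rn_1\le1-\varepsilon$ for some $\varepsilon>0$. Put $n_2=n_1+D>0$. With the data of Section 3.3 for this $\varepsilon$, define

$$Y_j(\xi)=y_0+\frac1\mu\int_{-r}^\xi n_j,\qquad\xi_j(\nu)=b\,Y_j^{-1}(y(\nu)).$$

The diffeomorphisms $Y_1,Y_2$ of $\mathbb R$ agree outside $[-r,r]$, and both send $[-r,r]$ into $[y_0,y_1]$. By Eq. (16), the image of $|c_1|^2W\,d\nu$ under $\xi_j$ has a density $V_j$ given by $V_j(b\xi)=b^2\chi(Y_j(\xi))^2n_j(\xi)$. Hence $V_2(b\xi)-V_1(b\xi)=b^2D(\xi)$, that is,

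$$N_1+V_1=N_2+V_2.\tag{20}$$

On $\Omega$ we also have $|\xi_j^{(m)}|\le C_mb|\nu|^{-m}$ for all $m\ge0$.

*Step 3: the other harmonics.* Let $\Phi_{k,j}(\nu)=\nu+k(\nu-\xi_j(\nu))$, so that $\Phi_{-1,j}=\xi_j$. For $k\ne0,-1$, both $\Phi_{k,j}(\nu)/\nu$ and $\Phi_{k,j}'(\nu)$ tend to $1+k$ uniformly on $\Omega$.

Let $H_j$ be the sum, over these $k$ with $|k|\le k_0$, of the densities of the images of $|c_k|^2W\,d\nu$ under $\Phi_{k,j}$. Each such map changes $y$ by $O(1/\ell)$. For small $L$, the function $H_j$ is therefore smooth and supported where $2\delta<y<\frac13-2\delta$. The change of variables formula gives

$$H_j(\nu)=\frac L{|\nu|}\Big[\chi(y(\nu))^2\sum_{k\ne0,-1}|c_k|^2+o(1)\Big],\qquad|H_j^{(m)}|\le C_mL|\nu|^{-1-m}.$$

In particular, $H_1-H_2=o(L/|\nu|)$ uniformly.

Take $\tilde\chi\in C_c^\infty(\delta,\frac13-\delta)$ with $0\le\tilde\chi\le1$ and $\tilde\chi=1$ on $[2\delta,\frac13-2\delta]$. Fix $\eta>0$ such that $\max|(p^2)'|+4\eta\max|p'|<1$. With $\chi$ and $\tilde\chi$ evaluated at $y(\nu)$, set

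$$a_1=\sqrt{L/|\nu|}\,(c_0\chi+\eta\tilde\chi),\qquad a_2=\sqrt{a_1^2+H_1-H_2}.\tag{21}$$

On the support of $H_1-H_2$ we have $a_1^2\ge\eta^2L/|\nu|$. Hence $a_2$ is well defined and smooth, $a_2-a_1=o(\sqrt{L/|\nu|})$, and $|a_j^{(m)}|\le C_m\sqrt L\,|\nu|^{-1/2-m}$.

*Step 4: far components.* Put $t_0=(2k_0+5)T$ and $\Theta_j=(\nu-\xi_j(\nu))t+\nu t_0$. Define

$$A_j(f_0+\nu,t)=\phi(t)\Big[a_j(\nu)+\sqrt{W(\nu)}\sum_{k\ne0}c_ke^{i2\pi k\Theta_j}\Big].\tag{22}$$

By Step 3, this equals $\phi\sqrt{L/|\nu|}\,[\chi\,p(\Theta_j)+\eta_j(\nu)]$ with $0\le\eta_j\le2\eta$. It is therefore non-negative, and

$$|\partial_tA_j^2|\le L\left(\max|(p^2)'|+4\eta\max|p'|+o(1)\right),\qquad|\partial_\nu^2A_j^2|\le CLT^2/|\nu|.$$

By Eq. (17), $S_j^0=\phi^2N_j+A_j^2$ belongs to $\mathcal S$ for small $L$.

*Step 5: the covariances.* The covariance is twice the real part of the integral in Eq. (2) over $f>0$. Expand $A_j(f,t)A_j(f,s)^*$ by Eq. (22) as a sum over pairs $(k,k')$, with $a_j$ as the term of index zero. The terms with $k=k'$, together with the near component, give

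$$2\phi(t)\phi(s)\int\left(N_j+V_j+a_j^2+H_j\right)(\nu)\,\cos\big(2\pi(f_0+\nu)(t-s)\big)\,d\nu.$$

By Eqs. (20) and (21), this is the same for $j=1$ and $j=2$.

A term with $k\ne k'$ is $\phi(t)\phi(s)e^{i2\pi f_0(t-s)}$ times an integral $\int\alpha(\nu)e^{i2\pi\Psi(\nu)}d\nu$. The amplitude $\alpha$ is smooth and supported in $\Omega$, with $|\alpha^{(m)}|\le C_mL|\nu|^{-1-m}$. The phase is

$$\Psi=\Phi_{k,j}(\nu)\,t-\Phi_{k',j}(\nu)\,s+(k-k')\nu t_0 .$$

For $|t|,|s|\le T$, the bound $|\Phi_{k,j}'|\le k_0+2$ gives $|\Psi'|\ge T$. Also, $|\Psi^{(m)}|\le C_mT|\nu|^{1-m}$ for $m\ge1$. Each integration by parts therefore gains a factor $O(1/(T|\nu|))=O(L^\delta)$. Derivatives of the integral in $t$ and $s$ only multiply $\alpha$ by powers of $\Phi_{k,j}$ and $\Phi_{k',j}$, which preserves its bounds.

It follows that $E=K_{S_1^0}-K_{S_2^0}$ and each of its derivatives are $O(L^n)$ for every $n$. Moreover, $E$ is real, symmetric and supported in $[-T,T]^2$.

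*Step 6.* Apply Lemma 3 to $E$, and put $S_j=S_j^0+S_j'$. Since $T\le1/L$ for small $L$, we have $S_j'\in\mathcal S$. Its frequency support is disjoint from that of $S_j^0$. Hence $S_j\in\mathcal S$ and $K_{S_1}=K_{S_2}$. Finally, $S_j(f_0,0)=N_j(0)$. ∎

### 3.6 Estimation based on an arbitrary estimator

We prove Theorem 2. The best $F$ in Eq. (7) returns the midpoint of the range of values compatible with the covariance. Thus

$$\mathcal R_*=\tfrac12\sup\{S_1(f_0,0)-S_2(f_0,0):\ S_1,S_2\in\mathcal S,\ K_{S_1}=K_{S_2}\}.\tag{23}$$

*Bounds on $\omega$.* If $D$ is admissible in Eq. (11) and $D(0)>0$, then $D(\xi)+D(-\xi)\ge2(D(0)-\xi^2)$. Integrating over $\xi^2\le D(0)$ gives $\frac43D(0)^{3/2}\le1$. Hence $\omega\le(9/128)^{1/3}$.

For the other direction, let $r=(\sqrt5-1)/2$. Let $D_0$ be the even function that, on $\xi\ge0$, moves from $1$ to $-r$, then from $-r$ to $0$, and then stays at zero. Each move starts and ends with zero slope, and consists of two parabolic arcs of equal length with $|D_0''|=1$.

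The two moves have integrals $(1-r)\sqrt{1+r}=r^{3/2}$ and $-r^{3/2}$. The negative part of the first move has area $\frac{2\sqrt2}3r^{3/2}$. On each half-line, the positive and negative parts of $D_0$ therefore both have area $I=r^{3/2}(1+2\sqrt2/3)=0.94394\ldots$ The function $2c^2D_0(\xi/c)$ is admissible for $c^3=1/(4I)$. Hence $\omega\ge(4I)^{-2/3}>0.4124$.

*Lower bound on $\mathcal R_*$.* Let $D$ be admissible. Applying the first bound above to the translates of $\pm D$ shows that $D$ is bounded, and hence so is $D'$. Multiply $D$ by a wide cutoff and by a factor slightly below one, and mollify. Then add a distant, wide bump that makes the integral zero. The result satisfies the hypotheses of Proposition 1, and its value at zero is arbitrarily close to $D(0)$. Eq. (23) gives $\liminf\mathcal R_*/b^2\ge\omega$.

*Upper bound on $\mathcal R_*$.* Take any sequence $L\to0$ and pairs in $\mathcal S$ with $K_{S_1}=K_{S_2}$. Put $D_L(\xi)=b^{-2}(S_1-S_2)(f_0+b\xi,0)$, so that $|D_L''|\le2$. The quantity $\bar P$ depends only on the covariance. Eqs. (13) and (14) therefore give

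$$\limsup\left|\int D_L\,\hat g^2\,d\xi\right|\le1\qquad\text{for every }\hat g\in C_c^\infty\text{ with }0\le\hat g\le1.\tag{24}$$

Using two translates of one bump in Eq. (24) shows that $D_L(0)$ and $D_L'(0)$ are bounded. Every subsequence thus has a further subsequence converging locally uniformly to some $D$ with $|D''|\le2$. Letting $\hat g$ increase to the indicator of $\{D>0\}$, or of $\{D<0\}$, gives $\int D_\pm\le1$. Hence $D(0)\le2\omega$, and $\limsup\mathcal R_*/b^2\le\omega$.

*The explicit estimator.* Let $\hat g\in C_c^\infty$ be real and even with $\|g\|_2=1$. By Lemma 2, the residual of $\bar P-\frac12G_Ub^2$ is at most

$$\left(\tfrac12G_U+\tfrac12\int\xi^2\hat g^2d\xi+o(1)\right)b^2.$$

Take $U$ large, and let $\hat g^2$ approximate the uniform density on $[-a,a]$, with maximum close to $1/(2a)$. By Eq. (13), the constant is at most $1/(4a)+a^2/6$ plus an arbitrarily small amount. At $a^3=3/4$, this expression equals $(9/128)^{1/3}$. ∎

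## 4.0 Comparison of the estimators

For the Gaussian shape with standard deviation $\sigma$, the limit in Eq. (10) is $2\sqrt\pi\,\sigma+1/(16\pi^2\sigma^2)$. Its minimum is $\frac32(2\pi)^{-1/3}$, at $\sigma=(16\pi^{5/2})^{-1/3}\approx0.153$. The corresponding ST parameter is $\kappa=\sigma f_0/b$. Table 1 collects the constants.

Table 1. Limiting worst-case residual over $\mathcal S$, in the unit $(M\Lambda^2)^{1/3}$.

| Estimator | Constant | Comments |
|---|---|---|
| STFT with Gaussian window, or ST | $\frac32(2\pi)^{-1/3}\approx0.8129$ | Best $\sigma$ in Eq. (10) |
| STFT with Hann window | $2^{-1/3}\approx0.7937$ | Minimum over the transforms in Theorem 1(b) |
| Nearly ideal band-pass window, smoothed in time, minus a constant | At most $(9/128)^{1/3}+\varepsilon\approx0.4127+\varepsilon$ | For any $\varepsilon>0$ |
| Any function of the covariance | $\omega\in(0.4124,\,0.4128)$ | Minimum over all estimators |

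The lower bound in Eq. (10) used only $g\in L^2$. The constant is therefore infinite for the box window, whose second frequency moment diverges. It is also infinite for the harmonic wavelet, which is not integrable.

Eq. (10) also shows a limitation of Eq. (4). For the EPSD function leading to Eq. (19), Eq. (4) reproduces the curvature term. It misses the term $\Lambda\|v\|_1^2$, because the far component vanishes in a neighbourhood of $(f_0,0)$. At the best window width, the missed term is two thirds of the residual. For fixed $L$, $M$ and $f_0/B$, even $\mathcal R_*$ grows without bound as $B\to\infty$.

This dependence on the bandwidth disappears if one assumes $|\partial_t^2S|\le L_2$ in place of $|\partial_tS|\le L$. In that case $S\ge0$ implies $(\partial_tS)^2\le2L_2S$, so $A$ is $\sqrt{L_2}$-Lipschitz in time. Consider Eq. (15) at $\tau=0$, with a real, even, regular $g$ of unit norm and any $b>0$. We have

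$$2A_0\Delta=t\,\partial_tS(f_0+\nu,0)+O(L_2t^2).$$

The linear part drops out of the cross term by parity, leaving $O(L_2/b^2)$. One integration by parts gives $|Q|\le C\sqrt{L_2}\,b^{-3/2}\min(1,b/|\nu|)$, so $\int|Q|^2d\nu=O(L_2/b^2)$. The residual is thus $O(Mb^2+L_2/b^2)$. For $b^4=L_2/M$ it is $O(\sqrt{L_2M})$, uniformly in $B$.

The constants in Table 1 are limits, and the neglected terms are only logarithmically smaller than the leading term. They should not be read as design values for moderate $\ell$. They also describe the worst case, and the residual for a particular smooth EPSD function can be much smaller.

## 5.0 Summary and conclusions

We considered band-limited EPSD functions with $|\partial_tS|\le L$ and $|\partial_f^2S|\le M$, with the modulation function equal to $\sqrt S$. As $L/(MB^3)\to0$ with $f_0/B\in(0,1)$ fixed, the dominant effect of the time variation is an unknown non-negative addition to the local spectrum. Its total power can reach $\Lambda=\frac23\gamma^2L\ln(MB^3/L)$, and the smallest worst-case residual is $(\omega+o(1))(M\Lambda^2)^{1/3}$.

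For this class and in this limit, the Gaussian STFT and ST estimates considered by Hong (2022) have the best possible order when their width is well chosen. Another transform of bounded gain and vanishing response at negative frequencies can reduce their worst-case residual by less than 2.4%, and the Hann window achieves the largest reduction. No estimator can halve it, however many Gaussian records are available. Time smoothing of a nearly ideal band-pass power, with a constant offset, comes within 0.1% of the overall minimum.
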